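\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\spex}{\textsc{SpEx}}

\title{One Tree for All Objectives:\\ An Ordinal Approach to Explainable Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounds on the price of explainability have been proved one objective at a time, while generic methods, which fit a threshold tree to an arbitrary reference clustering, have come without approximation bounds. We show that a generic method can have such bounds for a large class of objectives at once. Every partition of a dataset into $k$ clusters admits a \emph{single} threshold tree with at most $(1+\delta)k$ leaves whose cost is within a $\mathrm{poly}(\log k,1/\delta)$ factor of the partition's cost, simultaneously for $k$-means, for $k$-medians in every $\ell_q$ norm, and for Gaussian and Laplace kernel $k$-means at every bandwidth. The same tree works under every reweighting and monotone transformation of the features. It is determined by the cluster labels and the feature ranks alone. For all objectives that are sums over features, we find it in deterministic polynomial time. We also show that the extra leaves are necessary, and that attaining the simultaneous guarantee for kernels is NP-hard.
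\end{abstract}

\section{Introduction}

A clustering that informs decisions about people should come with a reason for each assignment. In the model of Moshkovitz et al.~\cite{MDRF}, the reasons are given by a \emph{threshold tree}: each internal node compares one coordinate of a point in $\R^d$ to a threshold, and each leaf is a cluster. One starts from a \emph{reference clustering} with $k$ clusters and fits a tree to it. The factor by which the cost grows is the \emph{price of explainability}. With $k$ leaves it is $\Theta(\log k)$ for $k$-medians and nearly linear in $k$ for $k$-means~\cite{GPSY,MS23}. With $(1+\delta)k$ leaves it is polylogarithmic for $k$-means too~\cite{MS22}.

Argov and Wagner~\cite{AW} recently argued for a \emph{generic} method, which accepts any reference clustering and needs neither centroids nor knowledge of the objective that produced it. Their algorithm \spex-Clique represents each cluster by a clique and chooses coordinate cuts of low conductance in the resulting graph. It does well in experiments. They remark that, being generic, it offers no worst-case approximation bounds, and they ask whether their framework can lead to such bounds.

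\medskip\noindent\textbf{Limitations of current guarantees.}
The polylogarithmic bounds cited above sample cuts from a distribution tailored to one objective and one scaling of the features. The resulting tree carries no guarantee if income is replaced by its logarithm, if the features are reweighted, or if one reader of the explanation cares about only three of them. A generic method is told none of this. To have a guarantee, its one tree must be good for every objective under which the reference clustering is good. The only bounds of this kind that we know of are implicit in the coordinate-wise analyses of greedy algorithms such as IMM~\cite{MDRF,EMN}, and they are polynomial in $k$.

\medskip\noindent\textbf{Our results.}
We give a deterministic algorithm that reads only the cluster labels and the order of the points along each coordinate. Its output is within a polylogarithmic factor of the reference clustering for a large class of objectives simultaneously (Theorem~\ref{thm:main} and Table~\ref{tab:results}). The factor does not depend on the dimension or on the number of points. As one consequence, a tree with $1.01k$ leaves, computed in polynomial time, increases the within-cluster variance of \emph{every individual feature} by at most a $\mathrm{polylog}\,k$ factor.

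The algorithm differs from \spex, but its guarantee is a statement about the clique graphs of~\cite{AW}: however the features are rescaled, the clique graph of the tree has few long edges whenever the clique graph of the reference has few (Theorem~\ref{thm:dom}). Three lower bounds complement it:
\begin{itemize}
\item Extra leaves are necessary. With $k+s$ leaves, a single tree must lose a factor $\Omega(k/(s+1))$, already for $k$-medians with unknown feature weights. Our upper bound matches this up to $\mathrm{polylog}\,k$ for all $0\le s<k$.
\item With $O(k\log k)$ leaves, our $k$-medians bound is optimal up to $\mathrm{poly}(\log\log k)$ factors, even among algorithms that know the objective.
\item For kernel objectives the tree always exists, but finding it is NP-hard. In polynomial time we lose an additional factor $d$.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Cost of the tree divided by cost of the reference clustering. All bounds in a column hold for the same tree, under all monotone transformations of the features. $\tO$ hides $\mathrm{poly}(\log\log k)$ factors.}
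\label{tab:results}
\medskip
\begin{tabular}{llll}
\toprule
Objective & $(1+\delta)k$ leaves & $O(k\log k)$ leaves & In polynomial time\\
\midrule
$k$-medians in $\ell_1$ & $\tO(\log^3k)/\delta$ & $\tO(\log k)$ & same bound\\
$k$-means & $\tO(\log^7k)/\delta^3$ & $\tO(\log^3k)$ & same bound\\
$\ell_p^p$ cost, each fixed $p\ge1$ & $\tO(\log^{2p+3}k)/\delta^{p+1}$ & $\tO(\log^{p+1}k)$ & same bound\\
$k$-medians in any $\ell_q$ & $\tO(\log^5k)/\delta^2$ & $\tO(\log^2k)$ & times $d$\\
Laplace kernel $k$-means & $\tO(\log^3k)/\delta$ & $\tO(\log k)$ & times $d$\\
Gaussian kernel $k$-means & $\tO(\log^7k)/\delta^3$ & $\tO(\log^3k)$ & times $d$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

For a known objective and $k$ leaves, IMM~\cite{MDRF} has price $O(k)$ for $k$-medians and $O(k^2)$ for $k$-means. A sequence of works improved these to $1+H_{k-1}$ and $O(k\log\log k)$~\cite{MS21,GJPS,EMN,MS23,GPSY}; see~\cite{Kul} for $\ell_p^p$ costs with $p>2$. Some of these algorithms are called oblivious, meaning that they use the reference centers and the objective but not the data. Ours uses the data but not the objective.

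Makarychev, Papanikolaou and Shan~\cite{MPS} give polylogarithmic bounds for $k$-medians in each fixed $\ell_q$ norm, with an algorithm that depends on $q$. They also observe that one tree cannot compete with the \emph{optimal} clustering of every norm, because the optimal partition changes with the norm. Our benchmark is the given reference partition. For Gaussian kernel $k$-means, Fleissner et al.~\cite{FVG} obtain $O(dk^2)$ with $k$ leaves and two-sided cuts.

Trees with extra leaves were proposed in~\cite{FMR}. The closest result to ours is by Makarychev and Shan~\cite{MS22}. For $k$-means with a known scaling, they obtain $(1+\delta)k$ leaves and price $O(\delta^{-1}\log^2k\log\log k)$, both in expectation, and they prove a nearly matching lower bound. Their bound is better than ours for that one objective.

We borrow several tools. Halving the set of centers around its median, and sending centers near a cut to both sides, come from~\cite{MS21,MS22}. Lemma~\ref{lem:cut} is an ordinal form of Indyk's argument for nearest neighbor search in $\ell_\infty$~\cite{Ind}. The passage from $\ell_\infty$ to other costs uses random coordinate scalings as in~\cite{ANNRW}, and Poisson cuts as in~\cite{BLGRT}. The new ingredients are a local search that controls the mistakes of a tree under all scalings at once, and a pricing scheme that confines the remaining damage to few leaves.

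\section{Ordinal Explainable Clustering}

Let $X\subset\R^d$ be a finite multiset and let $\mathcal P$ be a partition of $X$. The \emph{clique graph} of $\mathcal P$ joins every two points in the same part $C$ by an edge of weight $1/|C|$. For a dissimilarity $D$, let
\[
\cost_D(\mathcal P)=\sum_{C\in\mathcal P}\frac1{|C|}\sum_{\{x,y\}\subset C}D(x,y).
\]
We identify a tree with its partition into leaves. For $D=\norm{x-y}_2^2$ this is exactly the $k$-means cost, and for $D=K(x,x)+K(y,y)-2K(x,y)$ it is exactly the kernel $k$-means cost. If $D$ is the $p$-th power of a metric, $p\geq 1$, it is between $\frac12$ and $2^{p-1}$ times the usual cost with optimal centers.

\begin{definition}
A \emph{monotone objective} is a dissimilarity of the form
\[
D(x,y)=\varphi\Big(\sum_{j=1}^d\psi_j\big(|g_j(x_j)-g_j(y_j)|\big)\Big).
\]
Here each $g_j:\R\to\R$ is nondecreasing, the functions $\varphi,\psi_j:[0,\infty)\to[0,\infty)$ are nondecreasing and vanish at $0$, and $\varphi$ is concave. Let $D^{(c)}$ be obtained by multiplying every $g_j$ by $c$. We say that $D$ has \emph{order} $p$ if $D^{(c)}\le c^pD$ for all $c\ge1$. It is \emph{separable} if $\varphi(t)=t$, and of \emph{$\ell_1$-type} if $\psi_j(t)=t$ for all $j$.
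\end{definition}

The maps $g_j$ express feature weights, feature selection and nonlinear changes of scale. The $k$-means objective is separable of order $2$. Every $\ell_q$ distance with $1\le q<\infty$ has order $1$, and $\ell_\infty$ is a limit of these. The Gaussian kernel has $\psi_j(t)=t^2$ and $\varphi(t)=2-2e^{-t}$. It has order $2$, as does every kernel that is a convex nonincreasing function of $\norm{x-y}_2^2$. The $\ell_1$ distance and the Laplace kernel $e^{-\norm{x-y}_1}$ are of $\ell_1$-type.

An algorithm is \emph{ordinal} if it accesses $X$ only through the cluster labels and through comparisons between values of the same coordinate. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a deterministic ordinal algorithm that, given any partition $\C$ of $X$ into $k\ge2$ clusters, returns one threshold tree $T$ such that, for every $p$ and every monotone objective $D$ of order $p$,
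\[
\cost_D(T)\le\alpha\beta^p\cdot\cost_D(\C).
\]
For $D$ of $\ell_1$-type the factor $\beta^p$ can be omitted. Either of the following can be achieved:
\begin{enumerate}
\item[(a)] for any $\delta\in(0,1]$, at most $(1+\delta)k$ leaves, with $\alpha=\tO(\log^3k)/\delta$ and $\beta=\tO(\log^2k)/\delta$;
\item[(b)] $O(k\log k)$ leaves, with $\alpha=\tO(\log k)$ and $\beta=\tO(\log k)$.
\end{enumerate}
A polynomial-time version of the algorithm gives the same bounds for all separable $D$, and these bounds multiplied by $d$ for all other $D$.
\end{theorem}

All proofs are in Appendix~\ref{sec:proofs}.

\subsection{The Ordinal Approach}

All monotone objectives can be controlled through one family of distances.

\begin{definition}
A \emph{monotone metric} is a function $\rho(x,y)=\max_j|f_j(x_j)-f_j(y_j)|$ with all $f_j:\R\to\R$ nondecreasing. (Distinct points may be at distance zero.) It is a \emph{one-feature} metric if all $f_j$ but one are constant. We write $w_{\mathcal P}(\rho>r)$ for the total weight of the edges $\{x,y\}$ in the clique graph of $\mathcal P$ with $\rho(x,y)>r$.
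\end{definition}

\begin{theorem}\label{thm:dom}
With the number of leaves and $\alpha,\beta$ as in (a) or (b) above, a deterministic ordinal algorithm returns a tree $T$ such that every monotone metric $\rho$ satisfies
\begin{equation}\label{eq:dom}
w_T(\rho>\beta)\le\alpha\cdot w_\C(\rho>1).
\end{equation}
A polynomial-time version guarantees \eqref{eq:dom} for every one-feature metric.
\end{theorem}

Intuitively, suppose that in some unknown scaling the reference clusters fit in unit boxes, apart from some outliers. Then in that scaling the leaves fit in boxes of side about $\beta$, with about $\alpha$ times as many outliers. Theorem~\ref{thm:main} follows by averaging \eqref{eq:dom} over a random metric that depends on $D$. This randomness appears only in the analysis.

\subsection{Iterative Tree Construction}\label{sec:tree}

Let $V_j$ be the set of $j$-th coordinates of the points of $X$. All our thresholds and center coordinates lie in these sets. Medians are coordinate-wise lower medians, so in each coordinate at most half of a set lies strictly on either side of its median. Give each $x\in X$ the \emph{center} $\mu(x)$, the median of its cluster. From here on, $k\ge2$ is the number of distinct centers. Put
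\[
\lambda=\lceil\log_2k\rceil,\qquad H=2\lceil\log_{1+\gamma}(2\lambda)\rceil,
\]
where $\gamma=\delta/(10\lambda^2)$ in setting (a) and $\gamma=1/\lambda$ in setting (b).

\medskip\noindent\textbf{Cells.}
We first build a tree called the \emph{skeleton}. Each node carries a set of centers. The root carries all of them, and a node passes each of its centers to one or both children. A point $x$ is \emph{lost} at a cut if it goes from a node that carries $\mu(x)$ to a child that does not. This happens to each point at most once.

Certain nodes, including the root, are \emph{cells}. A cell with one center is a leaf of the skeleton. A cell $Q$ with center set $U$, where $n=|U|\ge2$, is split by a sequence of cuts into child cells with at most $n/2$ centers each. We write $Y$ for the points $x$ that reach $Q$ and have $\mu(x)\in U$, and $z$ for the median of $U$. We add the subscript $Q$ when needed.

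\medskip\noindent\textbf{Ladders and moves.}
An \emph{upward ladder} in $Q$ is a coordinate $j$ with values $z_j=t_0\le t_1\le\dots\le t_H$ from $V_j$. Its \emph{target} is $\{u\in U:u_j>t_H\}$. A point $x\in Y$ \emph{jumps} the ladder if, for some $0\le i<H$, one of $x_j$ and $\mu(x)_j$ is at most $t_i$ and the other exceeds $t_{i+1}$. Downward ladders are defined by reversing the order of the coordinate.

A \emph{move} is a set of ladders. We denote it by $(S,B)$, where $S$ is the union of their targets and $B$ is the set of points that jump at least one of them. In the general version of the algorithm, all moves are \emph{available}. The polynomial-time version uses fewer moves (Section~\ref{sec:time}).

The target of a ladder can be cut off while losing only points that jump it, and duplicating few centers.

\begin{lemma}\label{lem:cut}
Suppose a node carries $W\subset U$, and $W$ meets the target of a ladder. Then there are a coordinate cut and sets $R\subset A\subset W$ with the following properties.
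\begin{enumerate}
\item[(i)] $R$ contains every center of $W$ that is in the target.
\item[(ii)] $|A|\le n/2$ and $|A|^{1+\gamma}\le n^\gamma|R|$.
\item[(iii)] If the outer side of the cut (the side without $z$) receives $A$, and the inner side receives $W\setminus R$, then every point lost at the cut jumps the ladder.
\end{enumerate}
\end{lemma}

\noindent\textbf{Plans.}
Let $W$ be the centers not yet cut off. A \emph{plan} is a sequence of available moves $(S_1,B_1),(S_2,B_2),\dots$. It \emph{charges} a point $x$ if, for some $i$,
\[
x\in B_i\quad\text{and}\quad\mu(x)\in W\setminus(S_1\cup\dots\cup S_{i-1}).
\]
Its \emph{value at price $\pi$} is
\[
\#\{\text{charged points}\}+\pi\cdot\Big|W\setminus\bigcup\nolimits_iS_i\Big|.
\]
Algorithm~\ref{alg:split} works in \emph{stages}, one for each price. In setting (a) the prices are $\pi=2^i/(2n)$ for $i=0,1,2,\dots$. In setting (b) there is a single price, $\pi=|Y|+1$. Each stage finds a locally optimal plan and executes it.

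\begin{algorithm}[t]
\caption{Splitting a cell with $n\ge2$ centers $U$}
\label{alg:split}
\begin{algorithmic}
\STATE $W\leftarrow U$; the current node is the cell itself
\FOR{each price $\pi$, in increasing order}
\STATE start from the empty plan
\STATE \textbf{while} putting some available move at the front of the plan lowers its value, do so
\FOR{each ladder of the plan, taking the moves in order}
\IF{its target meets $W$}
\STATE cut the current node as in Lemma~\ref{lem:cut}; the outer side becomes a child cell with centers $A$
\STATE $W\leftarrow W\setminus R$; the inner side becomes the current node
\STATE \textbf{if} $|W|\le n/2$ \textbf{then} make the current node a child cell with centers $W$ and \textbf{stop}
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Local optimality is what makes the tree independent of the scaling. If the clusters with centers in $S$ were charged more than $|B|$ points in total, then cutting them off first with the move $(S,B)$ would improve the plan. Every monotone metric defines such a move, whose set $S$ contains all centers far from $z$. So in every metric, few of the lost points are far from $z$.

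\subsection{Refining the Leaves}\label{sec:refine}

A lost point that is close to $z$ may still end in a leaf whose center is far from $z$. Theorem~\ref{thm:leaves} below shows that this cannot be prevented without extra leaves. We therefore let lost points use $z$ itself as a center, in the leaves where many of them collect.

For a cell $Q$ that is split and a skeleton leaf $v$ below it, let $Z(Q,v)$ be the points that are lost while splitting $Q$ and end in $v$. In setting (b), all pairs $(Q,v)$ are called \emph{heavy}. In setting (a), put $\Lambda=10\lambda/\delta$. For every $u\in U_Q$, choose one leaf below $Q$ that carries $u$, and call it \emph{primary} for $Q$. Let $\pi(Q,v)$ be the price of the stage that created the child cell of $Q$ containing $v$. The pair $(Q,v)$ is \emph{light} if
\[
v\text{ is primary for }Q\quad\text{and}\quad|Z(Q,v)|\le\Lambda\cdot\pi(Q,v),
\]
and \emph{heavy} otherwise.

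Give each point $x$ in leaf $v$ a new center $\nu(x)$. If $x\in Z(Q,v)$ for a heavy pair, then $\nu(x)=z_Q$. Otherwise $\nu(x)$ is the center carried by $v$. The points in a skeleton leaf now use at most $\lambda+1$ centers. We separate these by running the construction once more inside each leaf, and we finish the still smaller instances that result with IMM. Appendix~\ref{sec:domproof} gives the details.

\subsection{Computational Efficiency}\label{sec:time}

For each coordinate, direction and value of $t_H$, fix one ladder that is jumped by the fewest points. In the polynomial-time version, the available moves are the sets of at most two of these ladders.

These ladders can be found by dynamic programming. For an upward ladder, let $a_x\le a_x'$ be the values $x_j,\mu(x)_j$ in sorted order, and put $t_{-1}=-\infty$. Classifying each point by the least $i$ with $a_x\le t_i$, the number of points that jump is
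\[
\sum_{i=0}^{H-1}\#\{x\in Y:\ t_{i-1}<a_x\le t_i,\ a_x'>t_{i+1}\}.
\]
Each term depends on three consecutive rungs only. We may assume $\delta\ge1/(2k)$, since smaller values permit the same number of leaves, so $H$ is polynomially bounded.

By Lemma~\ref{lem:stage}, no price above $2|Y|+1$ is used. Values of plans are multiples of $1/(2n)$, and the empty plan has value at most $\pi n$. Each local search therefore ends within $2\pi n^2$ steps. The skeleton has at most $2k$ leaves by Lemma~\ref{lem:count}, so the total running time is polynomial in $|X|$ and $d$.

\section{Lens: The Price of an Unknown Objective}

We now ask which features of Theorem~\ref{thm:main} are forced. For $k$-medians with known feature weights, $k$ leaves suffice for a price of $O(\log k)$~\cite{GPSY,MS23}. If one tree must serve all weights, the price with $k$ leaves is exponentially larger.

\begin{theorem}\label{thm:leaves}
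For all $0\le s<k$ there is a dataset with a $k$-clustering $\C$ such that every tree $T$ with at most $k+s$ leaves has a feature $j$ for which $D(x,y)=|x_j-y_j|$ satisfies
\[
\cost_D(T)>\tfrac12\Big\lfloor\frac k{s+1}\Big\rfloor\cdot\cost_D(\C).
\]
\end{theorem}

Taking $\delta=(s+\frac12)/k$ in Theorem~\ref{thm:main}(a), we conclude that the simultaneous price for $\ell_1$-type objectives with $k+s$ leaves is $k/(s+1)$, up to a factor $\tO(\log^3k)$. With the number of leaves in setting (b), knowing the objective would hardly help for $k$-medians. The next bound is a noisy variant of the hypercube construction of~\cite{MDRF}.

\begin{theorem}\label{thm:log}
Fix an integer $c\ge1$. For every large power of two $k$, there is a dataset with a $k$-clustering $\C$ such that every tree with at most $k\log^ck$ leaves has $\ell_1$ cost $\Omega(\log k)$ times that of $\C$.
\end{theorem}

Finally, the gap between the two versions of the algorithm is inherent. Theorem~\ref{thm:main} shows that the following tree exists once $c$ is a sufficiently large constant and $k$ is large.

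\begin{theorem}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, for no constant $c$ is there a polynomial-time algorithm that, given any $k$-clustering $\C$ with $k$ large, returns a tree $T$ with at most $k\log^ck$ leaves such that $\cost_D(T)\le\log^ck\cdot\cost_D(\C)$ holds simultaneously for the Gaussian kernels on all subsets of the features.
\end{theorem}

\paragraph{Conclusion and limitations.}
A generic method for explainable clustering can have dimension-free polylogarithmic guarantees, provided it may use slightly more than $k$ leaves. We do not know the optimal exponents for $k$-means: with $(1+\delta)k$ leaves we obtain $\tO(\log^7k)/\delta^3$, while the lower bound of~\cite{MS22} is $\Omega(\log^2k/\delta)$. Our results cover kernel $k$-means, but not the normalized cut of an arbitrary graph, which can be zero for the reference and positive for every small tree. They give no bound for the greedy rule of \spex\ itself, and we have not evaluated our algorithm experimentally.

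\appendix
\section{Proofs}\label{sec:proofs}

Appendix~\ref{sec:cellproof} analyzes one cell. Appendices~\ref{sec:domproof} and~\ref{sec:mainproof} prove Theorems~\ref{thm:dom} and~\ref{thm:main}, and the remaining subsections prove the lower bounds.

We treat both versions of the algorithm together. An \emph{admissible} metric is any monotone metric in the general version, and any one-feature metric in the polynomial-time version. The construction of Sections~\ref{sec:tree} and~\ref{sec:refine} applies to any subset of the data and any center map $\mu$ with $k$ distinct values in $V_1\times\dots\times V_d$. We use that the original centers are cluster medians only at the end of Appendix~\ref{sec:domproof}.

\subsection{Splitting One Cell}\label{sec:cellproof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
By symmetry assume that the ladder is upward. Let $a_i=|\{u\in W:u_j>t_i\}|$, so that $n/2\ge a_0\ge\dots\ge a_H\ge1$. We claim that some odd $i<H$ satisfies
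\[
(a_{i-1}/n)^{1+\gamma}\le a_{i+1}/n.
\]
Otherwise $\log_2(n/a_{i+1})>(1+\gamma)\log_2(n/a_{i-1})$ for all odd $i<H$. This gives $\log_2(n/a_H)>(1+\gamma)^{H/2}\ge2\lambda$, contradicting $n\le k$.

Cut at $x_j\le t_i$, and let $A=\{u\in W:u_j>t_{i-1}\}$ and $R=\{u\in W:u_j>t_{i+1}\}$. Properties (i) and (ii) are immediate. A point lost to the outer side has $\mu(x)_j\le t_{i-1}$ and $x_j>t_i$. A point lost to the inner side has $x_j\le t_i$ and $\mu(x)_j>t_{i+1}$. Both jump the ladder.
\end{proof}

\begin{lemma}\label{lem:stage}
Let $W_\pi$ be the set $W$ at the start of the stage with price $\pi$. Let $n_\pi=|W_\pi\cap\bigcup_iS_i|$ for the plan of that stage. Then $\sum_\pi n_\pi\le n$, and the following hold for every available move $(S,B)$.
\begin{enumerate}
\item[(i)] At most $\pi n_\pi$ points are lost in the stage.
\item[(ii)] At most $|B|$ points with $\mu(x)\in S$ are lost in the stage.
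\item[(iii)] If the stage is not the first, then $|S\cap W_\pi|\le2|B|/\pi$.
\end{enumerate}
Algorithm~\ref{alg:split} stops no later than in the first stage with $\pi>|Y|$, and each child cell has between $1$ and $n/2$ centers.
\end{lemma}

\begin{proof}
After the first $i-1$ moves of a plan are executed, $W$ is disjoint from $S_1\cup\dots\cup S_{i-1}$, by Lemma~\ref{lem:cut}(i). A point lost during the $i$-th move has its center in the current $W$, and it lies in $B_i$. So every point lost in the stage is charged. Also, every stage but the last executes its whole plan. The sets counted by the numbers $n_\pi$ are therefore disjoint, and $\sum_\pi n_\pi\le n$.

The value of the plan is at most $\pi|W_\pi|$, the value of the empty plan. Hence it charges at most $\pi n_\pi$ points, which gives (i).

Now put $(S,B)$ at the front of the plan. A point charged by the new plan either lies in $B$, or was charged before and has its center outside $S$. The value does not decrease, so
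\begin{equation}\label{eq:local}
\#\{x\text{ charged}:\mu(x)\in S\}+\pi\cdot\Big|(S\cap W_\pi)\setminus\bigcup\nolimits_iS_i\Big|\le|B|.
\end{equation}
This gives (ii). Applied to the previous stage, whose price is $\pi/2$, it gives (iii).

Every center $u\ne z$ is in the target of an available ladder with $t_H=z_j$, for some $j$. If $\pi>|Y|$, then \eqref{eq:local} forces the plan to cover all such centers in $W_\pi$. Executing it fully would leave $|W|\le1\le n/2$, so the algorithm stops in this stage. Each cut removes at most $n/2$ centers from a set of more than $n/2$, so $W$ is never empty. Each set $A$ is nonempty and has at most $n/2$ centers, by Lemma~\ref{lem:cut}.
\end{proof}

The next lemma connects moves to metrics.

\begin{lemma}\label{lem:move}
Let $\rho$ be admissible, and let $b_Q=\#\{x\in Y_Q:\rho(x,\mu(x))>1\}$. There is an available move $(S,B)$ in $Q$ with $|B|\le2b_Q$ and $S\supset\{u\in U_Q:\rho(u,z_Q)>H\}$.
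\end{lemma}

\begin{proof}
For each coordinate $j$, let $t_0=z_j$, and for $1\le i\le H$ let $t_i$ be the largest $t\in V_j$ with $f_j(t)\le f_j(z_j)+i$. The target of this upward ladder contains every $u\in U$ with $f_j(u_j)>f_j(z_j)+H$. If $x$ jumps it at index $i$, then one of $f_j(x_j)$ and $f_j(\mu(x)_j)$ is at most $f_j(z_j)+i$, and the other exceeds $f_j(z_j)+i+1$. Thus $\rho(x,\mu(x))>1$. Define downward ladders in the same way. These $2d$ ladders form a move with the required $S$ and with $|B|\le b_Q$.

For a one-feature metric, only the two ladders of that feature are needed. Replace each by the ladder with the same $t_H$ fixed in Section~\ref{sec:time}. The targets are unchanged, and each new ladder is jumped by at most $b_Q$ points.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dom}}\label{sec:domproof}

The \emph{depth} of a cell is the number of cells strictly above it. The number of centers at least halves from a cell to a child cell, so cells that are split occur at no more than $\lambda$ depths.

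\begin{lemma}\label{lem:count}
The skeleton has $L\le(1+\gamma\lambda)k\le2k$ leaves. In setting (a) there are at most $3\delta k/10$ heavy pairs.
\end{lemma}

\begin{proof}
We show by induction that a cell with $n$ centers has at most $n^{1+\gamma}$ leaves below it. The sets $R$ of its cuts and its final set $W$ partition $U$. By Lemma~\ref{lem:cut}(ii), the number of leaves is at most
\[
\sum|A|^{1+\gamma}+|W|^{1+\gamma}\le n^\gamma\Big(\sum|R|+|W|\Big)=n^{1+\gamma}.
\]
Since $\gamma\lambda\le1$, we get $L\le2^{\gamma\lambda}k\le(1+\gamma\lambda)k$.

Now consider setting (a) and fix a depth. Let $L_Q$ be the number of skeleton leaves below $Q$. The cells at this depth, together with the skeleton leaves at smaller depths, account for all $L$ leaves. Between them they carry all $k$ centers. Hence the number of non-primary pairs at this depth is
\[
\sum_Q(L_Q-|U_Q|)\le L-k\le\frac{\delta k}{10\lambda}.
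\]
A point lost in the stage with price $\pi$ enters a child cell created in that stage or later. By Lemma~\ref{lem:stage}(i), the number of heavy pairs $(Q,v)$ with $v$ primary is, for a fixed $Q$, at most
\[
\sum_v\frac{|Z(Q,v)|}{\Lambda\,\pi(Q,v)}\le\sum_\pi\frac{\pi n_\pi}{\Lambda\pi}\le\frac{|U_Q|}\Lambda.
\]
At one depth these numbers sum to at most $L/\Lambda\le2\delta k/(10\lambda)$. Summing both bounds over $\lambda$ depths proves the lemma.
\end{proof}

Call a center map $\mu'$ \emph{$(\alpha,\beta)$-faithful} to $\mu$ if every admissible $\rho$ satisfies
\[
\#\{x:\rho(x,\mu'(x))>\beta\}\le\alpha\cdot\#\{x:\rho(x,\mu(x))>1\}.
\]
If this holds on each part of a partition of the points, it holds on their union. Faithfulness also composes. If moreover $\mu''$ is $(\alpha',\beta')$-faithful to $\mu'$, then applying this to the admissible metric $\rho/\beta$ shows that $\mu''$ is $(\alpha\alpha',\beta\beta')$-faithful to $\mu$.

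\begin{lemma}\label{lem:faithful}
The map $\nu$ is $(\alpha_0,2H+1)$-faithful to $\mu$, where $\alpha_0=O(\lambda^3/\delta)$ in setting (a), and $\alpha_0=2\lambda+1$ in setting (b).
\end{lemma}

\begin{proof}
Fix an admissible $\rho$ and let $b=\#\{x:\rho(x,\mu(x))>1\}$. Cells at the same depth have disjoint sets $Y_Q$, so $\sum_Qb_Q\le\lambda b$, summing over the cells that are split. Call $x$ \emph{bad} if $\rho(x,\mu(x))\le1$ and $\rho(x,\nu(x))>2H+1$. It suffices to count bad points. A point that is never lost has $\nu(x)=\mu(x)$ and is not bad.

Fix a cell $Q$, take the move $(S,B)$ of Lemma~\ref{lem:move}, and put $m=|B|\le2b_Q$. Let $x\in Z(Q,v)$ be bad, and let $u$ be the center carried by $v$. Then at least one of the following holds:
\begin{enumerate}
\item[(I)] $\mu(x)\in S$;
\item[(II)] the pair $(Q,v)$ is light and $u\in S$.
\end{enumerate}
Indeed, if (I) fails then $\rho(x,z_Q)\le H+1$. So $\nu(x)\ne z_Q$, the pair is light, and $\nu(x)=u$. The triangle inequality then gives $\rho(u,z_Q)>H$, so $u\in S$.

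In setting (b) there is one stage and no light pair. By Lemma~\ref{lem:stage}(ii), at most $m$ bad points are lost in $Q$. Summing over the cells gives at most $2\lambda b$ bad points.

In setting (a), divide the stages into three consecutive ranges.

\emph{Early stages} are the first stage and all stages with $\pi\le m/n$. By Lemma~\ref{lem:stage}(i), the first stage loses at most $n/(2n)<1$ points, hence none. The others lose at most $(m/n)\sum_\pi n_\pi\le m$ points in total. These include every lost point that enters a child cell created in an early stage.

\emph{Late stages} are the non-early stages with $\pi>2m$. By Lemma~\ref{lem:stage}(iii) they have $S\cap W_\pi=\emptyset$. No point of type (I) is lost in them, and the child cells they create receive no point of type (II).

\emph{Middle stages} are the rest. They have $m/n<\pi\le2m$, so there are at most $\lceil\log_2(2n)\rceil\le\lambda+1$ of them. By Lemma~\ref{lem:stage}(ii), each loses at most $m$ points of type (I). The child cells created in such a stage carry only centers from $W_\pi$. Each center has one primary leaf, so by Lemma~\ref{lem:stage}(iii) these cells contain at most $2m/\pi$ primary leaves with a center in $S$. They therefore receive at most $(2m/\pi)\cdot\Lambda\pi=2\Lambda m$ points of type (II).

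Altogether, at most $m\big(1+(\lambda+1)(2\Lambda+1)\big)=O(\lambda^2/\delta)\cdot b_Q$ bad points are lost in $Q$. Summing over the cells completes the proof.
\end{proof}

A \emph{centered tree} is a threshold tree with a center at each leaf. It is faithful to $\mu$ if the map that sends each point to the center of its leaf is. The base case of the refinement is the IMM algorithm of~\cite{MDRF}.

\begin{lemma}\label{lem:imm}
If $\mu$ takes $h$ values, IMM returns a centered tree with $h$ leaves that is $(h,2h)$-faithful to $\mu$.
\end{lemma}

\begin{proof}
At a node with at least two centers, IMM chooses, among the coordinate cuts that separate two of them, one that loses the fewest points. Each center is passed to its own side. This rule is ordinal and takes polynomial time.

Fix $\rho$ and define $b$ as above. Call a node \emph{wide} if its centers have $\rho$-diameter greater than $2(h-1)$. At a wide node, some coordinate $j$ has two consecutive center values $a<a'$ with $f_j(a')-f_j(a)>2$. Consider the cut at the largest $t\in V_j$ with $f_j(t)\le f_j(a)+1$. It satisfies $a\le t<a'$, and it loses only points with $\rho(x,\mu(x))>1$. So IMM loses at most $b$ points at each of the at most $h-1$ wide nodes. A point with $\rho(x,\mu(x))\le1$ that is not lost at a wide node ends within distance $1+2(h-1)$ of the center of its leaf.
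\end{proof}

\noindent\textbf{Refinement.}
Build the skeleton in setting (a) with $\delta=1$. Inside each skeleton leaf, apply Lemma~\ref{lem:imm} to the center map $\nu$. A leaf that belongs to $r$ heavy pairs has at most $r+1\le\lambda+1$ centers. By Lemma~\ref{lem:count} the result has at most $2k$ leaves. By Lemma~\ref{lem:faithful} and composition, it is $(O(\lambda^4),O(\lambda H))$-faithful to $\mu$, where $H=O(\lambda^2\log(2\lambda))$. Renaming $k$ as $h$, we have shown:
\begin{quote}
$(\ast)$ For every center map with $h$ values, we can construct a centered tree with at most $2h$ leaves that is $\big(O(\log^4(2h)),O(\log^4(2h))\big)$-faithful to it.
\end{quote}

The final tree $T$ is obtained by building the skeleton in setting (a) or (b), and applying $(\ast)$ to $\nu$ inside each skeleton leaf that has more than one center. Leaves without points are pruned. A skeleton leaf in $r\ge1$ heavy pairs is replaced by at most $2(r+1)\le1+3r$ leaves. In setting (a), the number of leaves is thus at most
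\[
L+3\cdot\frac{3\delta k}{10}\le k+\frac{\delta k}{10}+\frac{9\delta k}{10}=(1+\delta)k.
\]
In setting (b) it is at most $2(\lambda+1)L\le4(\lambda+1)k$. By composition, $T$ is $(\alpha_1,\beta_1)$-faithful to $\mu$, with
\[
\alpha_1=O\big(\alpha_0\log^4(2\lambda)\big),\qquad\beta_1=O\big(H\log^4(2\lambda)\big)=O\big(\gamma^{-1}\log^5(2\lambda)\big).
\]
These are the orders claimed in (a) and (b). If all clusters have the same median, we use the tree with one leaf, which is $(1,1)$-faithful.

\medskip\noindent\textbf{From centers to cliques.}
Let $x$ lie in the reference cluster $C$, and suppose that $\rho(x,\mu(x))>1$. Say $f_j(x_j)>f_j(\mu(x)_j)+1$; the other sign is symmetric. Since $\mu(x)$ is the median of $C$, at least $|C|/2$ points $y\in C$ have $y_j\le\mu(x)_j$, and hence $\rho(x,y)>1$. So the edges at $x$ of length greater than $1$ have total weight at least $1/2$. It follows that
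\[
\#\{x:\rho(x,\mu(x))>1\}\le4\,w_\C(\rho>1).
\]
In the clique graph of $T$, an edge longer than $2\beta_1$ has an endpoint at distance greater than $\beta_1$ from the center of its leaf. All weighted degrees are less than $1$. Therefore $w_T(\rho>2\beta_1)\le4\alpha_1\cdot w_\C(\rho>1)$ for every admissible $\rho$. Every step of the construction is ordinal, and Section~\ref{sec:time} bounds the running time. Theorem~\ref{thm:dom} follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Let $T$ satisfy \eqref{eq:dom}, with $\beta\ge1$, and let $D$ be a monotone objective. For a pair of points, write
\[
\Delta_j=|g_j(x_j)-g_j(y_j)|,\qquad\tau=\sum_j\psi_j(\Delta_j),\qquad\tau'=\sum_j\psi_j(\beta\Delta_j).
\]
Then $D=\varphi(\tau)$ and $D^{(\beta)}=\varphi(\tau')$.

Fix $s>0$, and let $E_1,\dots,E_d$ be independent exponential random variables with mean $s$. Only finitely many numbers $a$ occur as $\Delta_j$ or $\beta\Delta_j$ for pairs in $X$. As $\psi_j$ is nondecreasing and $\psi_j(0)=0$, there is $r_j>0$ such that, for all these numbers, $a>r_j$ if and only if $\psi_j(a)>E_j$. Let $\rho$ be the monotone metric with $f_j=\beta g_j/r_j$. Every pair satisfies
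\[
\Pr[\rho(x,y)>\beta]=1-e^{-\tau/s},\qquad\Pr[\rho(x,y)>1]=1-e^{-\tau'/s}.
\]
Take expectations in \eqref{eq:dom}, and use $\frac12\min\{t,s\}\le s(1-e^{-t/s})\le\min\{t,s\}$. This gives
\begin{equation}\label{eq:trunc}
\cost_{\min\{\tau,s\}}(T)\le2\alpha\cdot\cost_{\min\{\tau',s\}}(\C).
\end{equation}
On the finitely many values of $\tau$ and $\tau'$, the function $\varphi$ agrees with a nonnegative combination of functions $t\mapsto\min\{t,s\}$. This is because its piecewise linear interpolation is concave, nondecreasing and zero at $0$. Summing \eqref{eq:trunc} with the same coefficients,
\[
\cost_D(T)\le2\alpha\cdot\cost_{D^{(\beta)}}(\C)\le2\alpha\beta^p\cdot\cost_D(\C).
\]

If $D$ is of $\ell_1$-type, we use a different random metric. Let $N_1,\dots,N_d$ be the counting functions of independent Poisson processes of rate $1/s$ on $\R$, and put $f_j=(\beta+1)\,N_j\circ g_j$. Then $\rho(x,y)$ is either $0$ or at least $\beta+1$, and the latter has probability $1-e^{-\tau/s}$. Hence \eqref{eq:trunc} holds with $\tau$ in place of $\tau'$, and $\cost_D(T)\le2\alpha\cdot\cost_D(\C)$.

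It remains to treat the polynomial-time tree. A separable objective is a sum of objectives that each depend on one feature. For each summand, the arguments above need only one-feature metrics, and we add the resulting inequalities. For other objectives, write a monotone metric as the maximum of one-feature metrics $\rho_1,\dots,\rho_d$. Then
\[
w_T(\rho>\beta)\le\sum_jw_T(\rho_j>\beta)\le\alpha\sum_jw_\C(\rho_j>1)\le d\alpha\cdot w_\C(\rho>1).
\]
So \eqref{eq:dom} holds for all monotone metrics with $d\alpha$ in place of $\alpha$. Absorbing the factor $2$ into $\alpha$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:leaves}}

Let $m=\lfloor k/(s+1)\rfloor$, and divide $\{1,\dots,k\}$ into $s+1$ groups of size at least $m$. Let $e_0,\dots,e_k$ be the standard basis of $\R^{k+1}$. For $i$ in group $q$, cluster $i$ consists of $k$ copies of $qe_0+e_i$ and one copy of $qe_0$. The reference cost is $0$ for feature $0$, and $k/(k+1)<1$ for each other feature.

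If some leaf of $T$ contains points of two groups, take $j=0$. Otherwise, since $T$ has at most $k+s$ leaves, some group with $m'\ge m$ clusters occupies at most $m'$ leaves. This group has $m'+1$ distinct locations, each holding at least $m$ points. Two of them share a leaf, and one of the two is $qe_0+e_j$ for some $j\ge1$. That leaf has $k$ points with $x_j=1$ and $M\ge m$ points with $x_j=0$. Its cost for feature $j$ is $kM/(k+M)\ge m/2$. \qed

\subsection{Proof of Theorem~\ref{thm:log}}

Let $d=k$, and let $\mu_1,\dots,\mu_k\in\{0,1\}^d$ be the Hadamard codewords, whose pairwise distances are $d/2$. Put $m=\lfloor\frac12\log_2k\rfloor$, $a=c+1$ and $\varepsilon=1/\lfloor m/(8a)\rfloor$. Cluster $i$ is the multiset of $\varepsilon^{-d}$ points whose empirical distribution is that of $\mu_i$ with each bit flipped independently with probability $\varepsilon$. The reference cost is at most $\varepsilon d|X|$.

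Consider a tree with at most $k\log^ck$ leaves. We may assume that each node tests a bit, and that no path tests a bit twice. By averaging, each nonempty leaf has a point $y$ such that its cost is at least $\frac12\sum_x\norm{x-y}_1$, summing over its points $x$. Assign the leaf to a cluster whose codeword is nearest to $y$. Call a point \emph{correct} if its leaf is assigned to its cluster. Each correct point is of one of three kinds.
\begin{itemize}
\item Its leaf has depth less than $m$. There are at most $\sqrt k$ such leaves, so these points are at most a $1/\sqrt k$ fraction of $X$.
\item The path to its leaf contradicts the assigned codeword in at least $a$ bits. Each such leaf contributes at most an $\varepsilon^a/k$ fraction, for a total of at most $\varepsilon^a\log^ck=o(1)$.
\item At least $m$ of its bits are tested, and fewer than $a$ of the first $m$ are flipped. Newly tested bits are flipped independently, and $\varepsilon m\ge8a$. By Chebyshev's inequality these points are at most half of $X$.
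\end{itemize}
By Markov's inequality, all but an $8\varepsilon$ fraction of the points are within $d/8$ of their codeword. If such a point is not correct, its codeword is at distance at least $d/4$ from $y$, so the point is at distance at least $d/8$ from $y$. The tree therefore costs at least $(\frac12-o(1))|X|d/16$. This is $\Omega(1/\varepsilon)=\Omega(\log k)$ times the reference cost. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

A Label Cover instance consists of a bipartite graph, an alphabet $\Sigma$, and a set of allowed pairs of letters for each edge. Its value is the largest fraction of edges satisfied by an assignment of letters to vertices. We use the following result of Dinur and Steurer~\cite[Corollary 1.4]{DS}: for every constant $c'>0$, given an instance of size $N$ with $|\Sigma|\le N$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-c'}$.

We take $c'=2c+1$. Edge weights can be replaced by at most $2N$ parallel edges in total, which keeps value $1$ and at most doubles any other value. Let $k\le2N$ be the number of edges, which we may assume is large, and let $G=\log^ck$.

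\medskip\noindent\textbf{The dataset.}
A \emph{label} is a pair $r=(v,a)$ of a vertex and a letter, and its \emph{weight} is $\deg(v)$. There is one binary feature $(e,a,b)$ for each edge $e=(v,w)$ and each pair $(a,b)$ allowed on $e$. This feature \emph{belongs} to $e$ and \emph{mentions} the labels $(v,a)$ and $(w,b)$. Let $\mu_e$ be the indicator vector of the features that belong to $e$, and $\chi_r$ that of the features that mention $r$. The cluster $C_e$ consists of $\lfloor8Gk^2\rfloor+1$ copies of $\mu_e$ and, for every label $r=(v,a)$, of $\deg(v)$ copies of the bitwise OR $\mu_e\vee\chi_r$.

\medskip\noindent\textbf{The test.}
Run the assumed algorithm, and remove trivial cuts so that every node of $T$ tests a bit. Follow the path of the all-zero vector. Take its shortest prefix that tests features belonging to $\lceil k/2\rceil$ distinct edges, and let $R$ be the set of labels mentioned along this prefix. Accept if the prefix exists and the weight $\mathrm{wt}(R)$ is at most $32Gk$.

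\medskip\noindent\textbf{Instances of value 1 are accepted.}
Let $\sigma$ be a satisfying assignment, viewed as a set of labels. Its weight is $2k$. Let $P$ consist of the features $(e,\sigma(v),\sigma(w))$, one for each edge $e=(v,w)$, and let
\[
D(x,y)=2-2\exp\Big(-\sum\nolimits_{j\in P}(x_j-y_j)^2\Big).
\]
The \emph{type} of a point is its restriction to $P$. For a multiset $C$, let $\err(C)$ be the number of its points outside a most common type. Points of equal types have $D=0$, and points of different types have $1\le D\le2$. Every point of $C$ differs in type from at least $\err(C)$ points, and every pair with different types includes one of the points counted by $\err(C)$. So the cost of $C$ lies between $\err(C)/2$ and $2\err(C)$.

The vectors $\mu_e$ have distinct types. If $r\notin\sigma$, then $\chi_r$ vanishes on $P$, so $\mu_e\vee\chi_r$ has the type of $\mu_e$. Thus $\err(C_e)\le2k$ and $\cost_D(\C)\le4k^2$. The guarantee on $T$ gives
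\begin{equation}\label{eq:err}
\sum_{C\in T}\err(C)\le8Gk^2.
\end{equation}
In particular, no two vectors $\mu_e$ share a leaf. The vector $\mu_e$ follows the all-zero path until a feature of $e$ is tested. So that path tests features of at least $k-1$ edges, and the prefix exists.

At least $k/3$ edges $e$ have no feature on the prefix. Consider the copies of $\mu_e\vee\chi_r$ in $C_e$, for these edges $e$ and for $r\in R\setminus\sigma$. There are at least $\frac k3(\mathrm{wt}(R)-2k)$ of them. Each leaves the path at the first feature that mentions $r$, so a leaf contains such copies for at most two labels $r$. Copies of the same type come from the same edge $e$. Hence at most $2k$ of the copies in a leaf have its most common type. As $T$ has at most $Gk$ leaves, \eqref{eq:err} gives
\[
\tfrac k3\big(\mathrm{wt}(R)-2k\big)-2Gk^2\le8Gk^2,
\]
and so $\mathrm{wt}(R)\le32Gk$.

\medskip\noindent\textbf{Accepted instances have large value.}
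Let $R_v=\{a:(v,a)\in R\}$. Then $\mathrm{wt}(R)=\sum_{e=(v,w)}(|R_v|+|R_w|)$, so at most $k/4$ edges have $|R_v|+|R_w|>128G$. At least $k/2$ edges have an allowed pair in $R_v\times R_w$. Hence at least $k/4$ edges have such a pair and also satisfy $|R_v||R_w|\le(64G)^2$. Choosing a uniformly random letter from each nonempty $R_v$ satisfies, in expectation, at least a $(128G)^{-2}$ fraction of the edges. For large $N$ this exceeds $2(\log N)^{-c'}$. The test therefore distinguishes the two cases in polynomial time. \qed

\end{document}
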